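\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\Large \sc Explicit Query Matrices for a Faulty Hamming Oracle:\\
Polynomial-Time Decoding Arbitrarily Close to the Singleton Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
{\em
A binary $n$-vector is to be retrieved from $m$ non-adaptive Hamming distance queries, or coin weighings, when an adversary may alter some of the answers. Can this be done efficiently with as few queries as information theory allows? For every fixed $0\le\delta<1/2$ and $\varepsilon>0$, and all large $n$, we construct a binary query matrix with
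$m\le(2+\varepsilon)n/((1-\delta)\log_2 n)$
in which any two answer vectors differ in more than $\delta m$ positions. We also give a decoder that finds all vectors consistent with at most $\delta m$ wrong answers, and we show that their number is bounded independently of $n$. Construction and decoding are deterministic and take polynomial time, the degree of the polynomial depending on $\delta$ and $\varepsilon$. In particular, any fixed fraction $\tau<1/4$ of wrong answers is corrected efficiently with $(2+\varepsilon)n/((1-2\tau)\log_2 n)$ queries. The constant $2$ and the thresholds $1/2$ and $1/4$ are best possible.
}

\section{Introduction}
\label{sec-intro}
Let $x\in\{0,1\}^n$ be unknown. Given a query $y\in\{0,1\}^n$, the Hamming oracle returns the distance $d(x,y)$, and the overlap oracle returns the inner product $x\cdot y$. All $m$ queries are fixed in advance and form the rows of a binary matrix $Q$. With the overlap oracle this is the problem of weighing coins on a spring scale, and the columns of $Q$ form a signature code for the binary adder channel. If the answers are reliable, $(2+o(1))n/\log n$ queries are necessary~\cite{ER} and sufficient~\cite{Lin,CM}, and the optimal schemes are explicit and easy to decode. Logarithms are to base $2$.

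We allow an adversary, who knows $x$ and $Q$, to replace a fraction $\tau$ of the answers by arbitrary values. This problem was studied by Bshouty~\cite{Bsh} and by Erdo\u{g}an, Maringer and Polyanskii~\cite{EMP}. Recovery is impossible for $\tau>1/4$ and large $n$. For $\tau<1/4$ it is shown in~\cite{EMP} that $(2-o(1))n/((1-2\tau)\log n)$ queries are necessary, which is the Singleton bound for this problem. It is also shown there that a random matrix succeeds with $\log 3$ times as many queries, but no efficient decoder comes with that result. The polynomial-time scheme of~\cite{EMP} for a constant fraction of errors requires $\tau<1/16$ and uses $O(n/\log\log n)$ queries.

We show that efficiency costs nothing in the leading term, for unique decoding or for list decoding.

\begin{theorem}
\label{thm:main}
Fix $0\le\delta<1/2$ and $\varepsilon>0$. There is a constant $L$ such that, for all sufficiently large $n$, one can construct in deterministic polynomial time an $(m,n)$ binary query matrix with
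\[
m\le\frac{2+\varepsilon}{1-\delta}\cdot\frac{n}{\log n}
\]
that has the following properties for each of the two oracles.
\begin{enumerate}
\item[(i)] The answers for two distinct vectors differ in more than $\delta m$ positions.
\item[(ii)] For any sequence of $m$ reported answers, at most $L$ vectors $x$ contradict no more than $\delta m$ of them. All such $x$ can be found in deterministic polynomial time.
\end{enumerate}
The degrees of the polynomials depend on $\delta$ and $\varepsilon$.
\end{theorem}

It follows that $e$ wrong answers and $f$ missing answers can be corrected in polynomial time whenever $2e+f\le\delta m$. Fill in the missing answers arbitrarily, apply (ii), and select the vector that best fits the answers that are present. By (i) it is the right one. Taking $\delta=2\tau$ matches the lower bound of~\cite{EMP}, up to $\varepsilon$, for every $\tau<1/4$.

Our starting point is the construction of Vaishampayan~\cite{Vai}. It rests on the fact that $CC^{tr}-pI$ is binary when the rows of a binary matrix $C$ have weight $p$ and pairwise overlap at most $1$. A binary query can thus imitate a query with a large integer weight, at the price of an interfering term of low rank. In~\cite{Vai} that term is measured by a few additional queries, but an adversary can corrupt all of those. Our task is to send the interfering term through the very answers with which it interferes. We do so by using the identity a second time, on blocks of constant size. Modulo a prime $p$ the matrix $CC^{tr}-pI$ has low rank, which leaves room to read the interference one base-$p$ digit at a time. Modulo other primes it is a multiple of the identity plus a matrix of low rank, so almost no information is lost.

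Several tools are borrowed. Lifting a linear code to the integers digit by digit was used for this problem in~\cite{Bsh}. Our code for weighted queries adapts constructions of Spielman~\cite{Spi} and of Alon, Edmonds and Luby~\cite{AEL}; see also~\cite{GI}. Its list decoder is a spectral version of the regularity method of~\cite{ST,JS}.

Sec.~\ref{sec-prelim} fixes notation, Sec.~\ref{sec-gen} gives the converse bounds, and Sec.~\ref{sec-back} collects background on codes and graphs. The components of the construction are developed in Secs.~\ref{sec-design}--\ref{sec-weighted} and assembled in Sec.~\ref{sec-matrix}. Sec.~\ref{sec-decoding} describes the decoder, and Sec.~\ref{sec-achievable} completes the proof of Thm.~\ref{thm:main}. Examples and conclusions follow.

\section{Preliminaries}
\label{sec-prelim}
Let $w(x)$ denote Hamming weight and $\one$ the all-ones vector. Since $(w(y)-d(x,y))/2=x\cdot y-w(x)/2$, the answers of either oracle are equivalent, position by position, to
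\begin{equation}
\omega(x)=Qx+\theta\,w(x)\one ,
\label{eqn:answer}
\end{equation}
with $\theta=0$ for the overlap oracle and $\theta=-1/2$ for the Hamming oracle. We write $r\in(\frac12\Z)^m$ for the reported version of $\omega(x)$. All moduli used below are odd, so half-integers have well-defined residues. For an odd prime $p$, let $\nu(y)$ be the largest $t$ with $y\equiv0\pmod{p^t}$, and let $\nu(0)=\infty$.

Fix a rational $\gamma$ with $0<\gamma\le\min\{1/100,(1/2-\delta)/4\}$. It will be chosen small in terms of $\varepsilon$ at the end. Note that
\begin{equation}
1-\delta\ge\tfrac12+4\gamma .
\label{eqn:gamma}
\end{equation}
A constant is a quantity independent of $n$. The rows of $Q$ will be divided into $N$ \emph{bundles} of constant size $W$. The part of an $m$-vector $y$ that lies in bundle $i$ is written $y_i$.

\section{General Observations}
\label{sec-gen}
The following bounds show that Thm.~\ref{thm:main} is sharp. They use standard arguments~\cite{Pip,Bsh,EMP}.

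\begin{theorem}
For either oracle, each of the properties (i) and (ii), the latter with constant $L$, implies $m\ge(2-o(1))n/((1-\delta)\log n)$. For large $n$, property (i) is impossible if $\delta>1/2$, and property (ii) is impossible if $\delta\ge1/2$.
\end{theorem}
\begin{IEEEproof}
Delete $\lfloor\delta m\rfloor$ rows. The remaining answers determine $x$ up to at most $L$ possibilities. For uniform $x$ each answer is binomial and has entropy at most $\frac12\log n+O(1)$. Hence $n-\log L\le(m-\lfloor\delta m\rfloor)(\frac12\log n+O(1))$.

For the other claims take $x$ to be a unit vector, so that $\omega(x)$ is a column of $Q$ plus $\theta\one$. The average distance between two columns is at most $mn/(2n-2)$. Moreover, at least $n/2$ columns lie within distance $m/2$ of the same one of the two constant binary vectors.
\end{IEEEproof}

\section{Background for the Constructions}
\label{sec-back}
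We use three published results. All the algorithms in them are deterministic and run in polynomial time.

\emph{Reed--Solomon decoding}~\cite{GS}. Given $J$ points of $\F^2$, where $\F$ is a field of polynomial size, one can find all polynomials of degree less than $k$ whose graphs contain more than $\sqrt{kJ}$ of the points.

\emph{Spectral expanders}~\cite{Alon}. For fixed even $D\ge4$ and all large $N$, one can construct a simple $D$-regular bipartite graph with $N$ vertices on each side whose $(N,N)$ adjacency matrix, divided by $D$, has second singular value at most $\lambda=3/\sqrt D$. (Take the bipartite double cover of the graph in~\cite{Alon}.)

\emph{Lossless expanders}~\cite{CRVW}. For every $\zeta\in(0,1)$ there are $d\ge8/\zeta$ and $\alpha_0>0$ such that, for all large $k$, one can construct a bipartite multigraph with $k$ left vertices of degree $d$ and $\lfloor\zeta k\rfloor$ right vertices of bounded degree, in which every set $\mathcal E$ of at most $3\alpha_0k$ left vertices has at least $\frac{15}{16}d|\mathcal E|$ neighbors. (To obtain this form, start with a smaller right side. Then delete surplus left vertices, replicate right vertices to increase $d$, split right vertices of large degree, and add isolated ones.)

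We also need a form of the Johnson bound. Suppose each of $N$ positions is given a list of at most $L$ symbols. A word \emph{hits} a position if its symbol there is in the list. If distinct words of a code agree in at most $\alpha^2N/(2L)$ positions, then
\begin{equation}
\text{at most $2L/\alpha$ words hit $\alpha N$ or more positions.}
\label{eqn:johnson}
\end{equation}
To see this, take $J$ such words and $h=\lceil\alpha N\rceil$ hits from each. The Cauchy--Schwarz inequality gives $(Jh)^2/(LN)\le Jh+J^2h^2/(2LN)$, so $J\le2LN/h$.

\begin{theorem}
\label{thm:base}
Let $\alpha,\beta\in(0,1)$ and $L\ge1$. For every sufficiently large fixed prime $p$ there is a constant $c$ with the following property. Whenever $N\ge2$ and $N\ge ck\log N$, one can construct in time polynomial in $N$ a matrix $G\in\{0,\ldots,p-1\}^{N\times k}$ such that, for every $t\ge1$:
\begin{enumerate}
\item[(a)] If $u\not\equiv0\pmod{p^t}$, then at most $\beta N$ entries of $Gu$ vanish modulo $p^t$.
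\item[(b)] Given $N$ lists of at most $L$ residues modulo $p^t$, there are at most $2L/\alpha$ vectors $u$ modulo $p^t$ for which $Gu$ hits at least $\alpha N$ positions. They can be found in time polynomial in $N$ and $t$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We may assume that $\beta$ is small in terms of $\alpha$ and $L$. Let $p>6/\beta$ and $e=\lceil\log_pN\rceil$. Varshamov's greedy procedure gives, in time $p^{O(e)}$, a linear code over $\F_p$ of dimension $e$ and length $N_{\rm in}=O(e)$ whose nonzero words vanish in at most a fraction $\beta/3$ of the positions. Regard $u$ as the coefficient vector of a polynomial. Evaluate it at $N_{\rm out}=\lfloor N/N_{\rm in}\rfloor$ points of $\F_{p^e}$, encode each value by the inner code, and pad with zeros. Let $G$ be the matrix of this $\F_p$-linear map. For large $c$ we have $k\le\beta N_{\rm out}/3$ and $N_{\rm in}\le\beta N/3$. This gives (a) for $t=1$. For general $t$, apply it to $u/p^{\nu(u)}$.

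The bound in (b) follows from (a) and (\ref{eqn:johnson}). For the algorithm, first let $t=1$. A word with $\alpha N$ hits has a fraction at least $\alpha/4$ of hits in at least $\alpha N_{\rm out}/4$ inner blocks. In each block, exhaustive search finds the inner words with that many hits, and by (\ref{eqn:johnson}) there are at most $8L/\alpha$ of them. Reed--Solomon decoding then applies, because $\alpha N_{\rm out}/4>\sqrt{8kLN_{\rm out}/\alpha}$ for small $\beta$.

Next suppose the solutions modulo $p^j$ are known, the lists being reduced modulo $p^j$. For each solution $u$, keep the list elements in position $i$ that are congruent to $(Gu)_i$ modulo $p^j$, subtract $(Gu)_i$, and divide by $p^j$. The case $t=1$ now finds the possible next digits of $u$. At every stage there are at most $2L/\alpha$ solutions.
\end{IEEEproof}

\section{An Algebraic Construction for Removing Weights}
\label{sec-design}
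Our first use of the identity of~\cite{Vai} turns a sparse matrix with large entries into a binary one.

\begin{theorem}
\label{thm:design}
Let $N\le n$ and $Wq\le\sqrt n$. Let $T$ be an $(NW,n)$ matrix with entries in $\{0,\ldots,q\}$ and at most $\Lambda$ nonzero entries in each row and column. One can construct binary matrices $B$, $Z$ and $S$ in polynomial time such that
\begin{equation}
B=ZS-T ,
\label{eqn:design}
\end{equation}
each column of $B$ has at most one $1$ in each bundle, and $S$ has at most $2(W\Lambda^2+1)Wq\sqrt n$ rows.
\end{theorem}
\begin{IEEEproof}
Join two bundles if some column of $T$ is nonzero in both. Greedy coloring divides the bundles into at most $W\Lambda^2+1$ \emph{districts}, so that each column is nonzero in at most one bundle of each district. Choose a prime $a_*\in[\sqrt n,2\sqrt n]$ and identify the bundles with distinct points of $\F_{a_*}^2$. To each of the $W$ positions $\pi$ within a bundle assign a set of $q$ slopes, these sets being disjoint.

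The rows of $S$ and the columns of $Z$ are indexed by the pairs consisting of a district and a line with an assigned slope. Row $(i,\pi)$ of $Z$ marks the pairs in which the district is that of $i$ and the line passes through $i$ with a slope assigned to $\pi$. For each nonzero entry $T_{(i,\pi),j}$, select exactly $T_{(i,\pi),j}$ of these $q$ pairs and mark them in column $j$ of $S$.

Fix $j$ and a district. All lines marked for $j$ in this district pass through one bundle $i$, and $ZS$ equals $T$ on that bundle in column $j$. Any other bundle of the district lies on at most one of these lines. There column $j$ of $T$ is zero, while column $j$ of $ZS$ is binary with at most one $1$.
\end{IEEEproof}

\section{A Construction for One Bundle}
\label{sec-bundle}
We now use the identity at constant size. Let $p<a$ be odd primes. Identify the positions of a bundle with the points of $g$ disjoint copies of the plane $\F_a^2$, so that $W=ga^2$. Let $C$ be the $(W,gpa)$ incidence matrix between these points and the lines of slopes $0,\ldots,p-1$ in each plane. Put
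\begin{equation}
E=CC^{tr}-pI,\qquad A=\begin{pmatrix}E&\one\end{pmatrix}.
\label{eqn:E}
\end{equation}
The matrix $E$ is binary, and its column $E_\pi$ is supported on the plane that contains $\pi$. The vector $\one$ is the sum of the lines of slope $0$. Thus, modulo $p$, every column of $A$ lies in the column space $U\subset\F_p^W$ of $C$.

\begin{definition}
A \emph{mask matrix} is a binary matrix $M$ with $W$ rows and with columns $M_{\kappa,e}$, for $0\le\kappa<p$ and $0\le e\le g$, such that $M_{\kappa,e}$ vanishes on plane $e$ when $e\ge1$. The \emph{word} of a pair of vectors $(z,s)$ is $Mz+As$. Two pairs $(z,s)$ and $(z',s')$ are \emph{$t$-separated} if
\[
\nu(z-z')<t\qquad\text{and}\qquad\nu(z-z')\le\nu(s-s').
\]
\end{definition}

The next theorem says that $z$ can be read through the term $As$, as far as the first digit of $s$ that is unknown. A related list size bound, for linear functions on the Boolean cube without an interfering term, is proved in~\cite{ABPSS}.

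\begin{theorem}
\label{thm:bundle}
There are $g$ and $L_1$, depending only on $\gamma$, such that for every odd prime $p$ and every sufficiently large prime $a$ there is a mask matrix with the following properties for all $t\ge1$.
\begin{enumerate}
\item[(a)] The words of two $t$-separated pairs agree modulo $p^t$ in at most $(\frac12+\gamma)W$ positions.
\item[(b)] If the members of a family are pairwise $t$-separated, and each of their words agrees modulo $p^t$ with a given vector in at least $(\frac12+2\gamma)W$ positions, then the family has at most $L_1$ members.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose an integer $\ell$ with $1/\ell+\sqrt{(\ln\ell)/(2\ell)}\le\gamma/3$. Put $g=\lceil3\ell/\gamma\rceil$, $L_0=\ell^\ell$ and $L_1=L_0^\ell$. Let the entries of $M$ that are not required to vanish be independent fair bits. We first show that, with positive probability, two statements hold over $\F_p$.
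\begin{enumerate}
\item[(1)] If $z\ne0$ and $u\in U$, then $Mz+u$ has at most $(\frac12+\gamma)W$ zeros.
\item[(2)] For every $y$, at most $L_0$ vectors $z$ admit a $u\in U$ such that $Mz+u$ agrees with $y$ in more than $(\frac12+\gamma)W$ positions.
\end{enumerate}

In (1), fix $z$ and $u$. Outside at most one plane, each entry of $Mz+u$ vanishes with probability at most $1/2$. So the expected number of zeros is at most $(\frac12+\frac{2\gamma}3)W$.

For (2), we claim that any set of more than $L_0$ vectors contains a sequence $z^1,\ldots,z^\ell$ of one of two kinds. In the first kind, some coordinate takes $\ell$ distinct values. In the second kind, there are distinct coordinates $k_1,\ldots,k_\ell$ such that, for each $i$, the vectors $z^j$ with $j>i$ share a value at $k_i$, and $z^i$ has a different value there. Indeed, suppose no coordinate takes $\ell$ values. Choose a nonconstant coordinate $k_1$, keep the vectors with the most frequent value there, take $z^1$ from the others, and repeat. Each step keeps at least a fraction $1/\ell$ of the vectors, so $\ell$ steps are possible.

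Fix such a sequence and $u^1,\ldots,u^\ell\in U$. In a given position let $v_i$ be the entry of $Mz^i+u^i$, and let $Y$ be the largest number of equal values among $v_1,\ldots,v_\ell$. Outside at most $\ell$ planes, the entries of $M$ in the distinguished coordinates are fair bits. Consider such a position, and condition on the other entries of its row of $M$.

For a sequence of the first kind, two values that coincide for one setting of the distinguished bit differ for the other. Hence $\mathbb EY\le(\ell+1)/2$.

For the second kind, let $Y_j$ count the $i<j$ with $v_i=v_j$. The difference $v_i-v_j$ depends on the bit in coordinate $k_i$, but not on those in $k_1,\ldots,k_{i-1}$. Revealing the bits in the order $k_\ell,\ldots,k_1$ shows that $Y_j$ is stochastically dominated by a binomial variable with parameters $\ell$ and $1/2$. The usual bound on a maximum of sub-Gaussian variables gives
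\[
\mathbb EY\le1+\mathbb E\max_jY_j\le1+\ell/2+\sqrt{(\ell\ln\ell)/2}.
\]

In both cases the sum of $Y/\ell$ over all $W$ positions has expectation at most $(\frac12+\frac{2\gamma}3)W$. The rows of $M$ are independent. By Hoeffding's inequality this sum, and likewise the number of zeros in (1), exceeds $(\frac12+\gamma)W$ with probability at most $\exp(-2\gamma^2ga^2/9)$. There are at most $2p^{\ell(p(g+1)+gpa)}$ events to avoid, so all are avoided by some $M$ when $a$ is large. This proves (1). It also proves (2), since in each position at most $Y$ of the $\ell$ words agree with $y$.

Part (a) follows from (1) on dividing the difference of the two words by $p^{\nu(z-z')}$.

For (b), suppose the family has more than $L_0^\ell$ members. Let $d_1<t$ be the least value of $\nu(z-z')$ among them. By separation, all the pairs are congruent modulo $p^{d_1}$. Subtract one of the words, divide by $p^{d_1}$, and apply (2). It follows that $z$ takes at least two and at most $L_0$ values modulo $p^{d_1+1}$. Keep the largest class, and set aside a word $y^1$ from another class. Repeating this gives words $y^1,\ldots,y^\ell$ and exponents $d_1,\ldots,d_\ell<t$.

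By separation again, the pairs kept at step $i$ are congruent modulo $p^{d_i+1}$. Thus the vector $\Delta_i=(y^i-y^j)/p^{d_i}\bmod p$ is the same for all $j>i$. By (1) it has at most $(\frac12+\gamma)W$ zeros. In any position, consider the indices $i$ for which $y^i$ agrees with the given vector. For all of them except the largest, $\Delta_i$ vanishes in that position. The total number of agreements is therefore at most $W+\ell(\frac12+\gamma)W<\ell(\frac12+2\gamma)W$, a contradiction.
\end{IEEEproof}

\section{An Iterated Construction for Side Information}
\label{sec-side}
Through its masks, a bundle will carry one linear form in $x$ with coefficients in $\{0,\ldots,p-1\}$. We show that such forms can protect a smaller collection of forms with large coefficients.

\begin{theorem}
\label{thm:side}
Let $L\ge1$ and $\beta>0$. There is a constant $L'$ such that the following holds for every sufficiently large fixed prime $p$ and all large $n$. Let $n/\log^2n\le N'\le n$. Let $S_*$ have $n$ columns, at most $N'/\log^6n$ rows, and entries in $\{0,\ldots,n\}$. One can construct in polynomial time a matrix $F\in\{0,\ldots,p-1\}^{N'\times n}$ such that, for $1\le t\le\log n$:
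\begin{enumerate}
\item[(a)] If $y\in\Z^n$ and $S_*y\not\equiv0\pmod{p^t}$, then at most $\beta N'$ entries of $Fy$ vanish modulo $p^t$.
\item[(b)] Given $N'$ lists of at most $L$ residues modulo $p^t$, one can compute in polynomial time a set of at most $L'$ vectors that contains $S_*x\bmod p^t$ for every $x$ such that $Fx$ hits at least $\gamma N'$ positions.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use three matrices from Thm.~\ref{thm:base}, with $\alpha=\gamma/8$ and with $\beta/4$ in place of $\beta$. Their lengths are $N_2=N_3=\lceil\log^2n\rceil$ and $N_1=\lfloor N'/(N_2N_3)\rfloor$. Their list parameters at levels 3, 2 and 1 are $L$, $2L/\alpha$ and $4L/\alpha^2$.

\emph{Level 1.} Multiply $S_*$ on the left by the first matrix. This gives $N_1$ rows with nonnegative entries less than $2^b$, where $b=\lceil3\log n\rceil$.

\emph{Level 2.} Write each level-1 row as $\sum_{j<b}2^jf_j$, with binary rows $f_j$. Multiply the $(b,n)$ matrix of the $f_j$ by the second matrix. This gives $N_2$ rows with entries less than $pb$.

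\emph{Level 3.} Write each level-2 row as $\sum_{j<pb}jf'_j$, where $f'_j$ indicates the coordinates in which that row equals $j$. Multiply the $(pb,n)$ matrix of the $f'_j$ by the third matrix. The $f'_j$ have disjoint supports, so the resulting $N_3$ rows have entries less than $p$.

The length condition of Thm.~\ref{thm:base} holds at each level for large $n$. Let $F$ consist of the $N_1N_2N_3$ level-3 rows together with $o(N')$ zero rows.

If the inner product of $y$ with a level-1 or level-2 row is nonzero modulo $p^t$, then so is its inner product with one of the binary rows in the decomposition. So Thm.~\ref{thm:base}(a) applies at each level in turn. The fraction of zero entries in $Fy$ is at most $3\beta/4+o(1)$, which proves (a).

For (b), decode each level-3 block. Each candidate gives values for all the $f'_j\cdot x$, and hence a value for the level-2 row. Use these values as lists to decode each level-2 block, and then decode level 1 in the same way. The output has at most $L'=8L/\alpha^3$ members.

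Suppose that $Fx$ has at least $\gamma N'$ hits. Then at least a fraction $\gamma/4$ of the level-3 blocks have a fraction at least $\gamma/4$ of hits, and these blocks pass on the true value. Hence at least a fraction $\gamma/8$ of the level-2 blocks have a fraction at least $\gamma/8$ of hits, and they also pass on the true value. So $S_*x\bmod p^t$ is in the output.
\end{IEEEproof}

\section{A Construction for Weighted Queries}
\label{sec-weighted}
Thm.~\ref{thm:design} requires a sparse matrix. We therefore need a code of nearly optimal rate in which each symbol depends on few coordinates of $x$. It is built in two stages. The first is Spielman's recursion~\cite{Spi}, taken over the integers and stopped early.

\begin{theorem}
\label{thm:outer}
There is $\mu>0$, depending only on $\gamma$, with the following property. For large $n$ and $\sqrt n\le k\le n$, one can construct in polynomial time nonnegative integer matrices $O$ and $O'$ with $k$ columns, such that $O$ has at most $(1+\gamma)k$ rows, $O'$ has at most $k/\log^{10}n$ rows, and all row and column sums are at most $(\log n)^{O(1)}$. Any $u\in\Z^k$ can be recovered in polynomial time from $O'u$ and a vector that differs from $Ou$ in at most $\mu k$ positions.
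\end{theorem}
\begin{IEEEproof}
Put $\zeta=\gamma/4$, and let $R$ be the $(\lfloor\zeta k\rfloor,k)$ adjacency matrix of the lossless expander of Sec.~\ref{sec-back}. Call its right vertices checks. Suppose we have an estimate of $u$ with at most $\alpha_0k$ errors, and an estimate of $Ru$ with $e\le\alpha_0k$ errors. We first reduce the number of errors in $u$ to at most $\zeta e/2$.

At each check compute the reported value minus the sum of the current estimates. If more than half the edges of a symbol lead to the same discrepancy, add that discrepancy to the symbol. Do this for all symbols at once.

Let $\mathcal E$ and $\mathcal E'$ be the sets of wrong symbols before and after this step. Call an edge from symbol $j$ \emph{clean} if its check is correctly reported and has no other edge to $\mathcal E\cup\{j\}$. A clean edge leads to the right correction, so every symbol in $\mathcal E'$ has at least $d/2$ edges that are not clean. Let $\mathcal E''\subset\mathcal E'$ have size at most $2\alpha_0k$. By expansion, at most $d|\mathcal E\cup\mathcal E''|/8$ edges from $\mathcal E\cup\mathcal E''$ share a check with another such edge. At most $e$ of the remaining edges end at a wrongly reported check. Thus $d|\mathcal E''|/2\le d(|\mathcal E|+|\mathcal E''|)/8+e$, that is,
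\[
|\mathcal E''|\le\frac{|\mathcal E|}3+\frac{8e}{3d}.
\]
The right side is at most $\alpha_0k$. So $\mathcal E'$ has no subset of size $\lfloor\alpha_0k\rfloor+1$, and the inequality holds for $\mathcal E'$ itself. After $O(\log k)$ steps at most $4e/d\le\zeta e/2$ errors remain. If $e=0$, none remain.

Now define $(O,O')$ recursively, writing $R$ for the expander matrix of whichever size is needed. At depth $0$, $O$ has no rows and $O'=I$. At depth $h$, let $(O_-,O'_-)$ be the pair of depth $h-1$ for length $k'=\lfloor\zeta k\rfloor$, and set
\[
y=O_-Ru,\qquad Ou=(u,y,Ry),\qquad O'=O'_-R .
\]
By induction $y$ has length at most $2\zeta k$, and $Ou$ has length at most $(1+4\zeta)k$. The matrix $O'$ has at most $2^{-h}k$ rows, and row and column sums grow by a constant factor with each level. Take $h=\lceil10\log\log n\rceil$. All the expanders involved then have size at least $\sqrt n/(\log n)^{O(1)}$.

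Put $\mu=\alpha_0\zeta/2$ and suppose there are at most $\mu k$ errors. At depth $1$, the vector $Ru=O'u$ is given. At greater depth, $y$ has length at least $k'\ge\zeta k/2$. The procedure above, applied to $(y,Ry)$, therefore leaves at most $\zeta\mu k/2\le\mu k'$ errors in $y$, and by induction we recover $Ru$ exactly. In either case one more application of the procedure recovers $u$.
\end{IEEEproof}

The second stage follows~\cite{AEL}, with a separate prime for each local code and with allowance for local interference. Take the spectral expander of degree $D$. Its left vertices are the $N$ bundles, and we call its right vertices \emph{cells}. Each bundle $i$ has an integer matrix $V_i$ with $W$ rows and at most $\gamma W$ columns. Each cell $c$ has a prime $P_c$, a message $u_c\in\F_{P_c}^K$, and a $(DW,K)$ matrix $H_c$ over $\F_{P_c}$, where
\[
K=\lfloor(1-\delta-4\gamma)DW\rfloor .
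\]
The rows of $H_c$ are indexed by the positions of the $D$ bundles adjacent to $c$.

\begin{definition}
Fix $y\in(\frac12\Z)^{NW}$. Let $i$ be adjacent to $c$, and let $I$ be a set of positions in bundle $i$. The message $u_c$ \emph{fits} $(i,I)$ if $y_i-(H_cu_c)_i$ agrees on $I$, modulo $P_c$, with a vector in the column space of $V_i$ over $\F_{P_c}$. A system of messages $(u_c)$ \emph{explains} $y$ with sets $(I_i)$ if $\sum_i|I_i|\ge(1-\delta)NW$ and $u_c$ fits $(i,I_i)$ for every edge $(i,c)$.
\end{definition}

\begin{theorem}
\label{thm:cells}
For every $W$ and $\mu>0$ there are constants $D$, $P_0$ and $L''$ with the following property. If $N\le n$ is large and $P_0\le P_c\le n$ for all $c$, then the matrices $H_c$ can be constructed in time polynomial in $n$ so that:
\begin{enumerate}
\item[(a)] Two systems that explain the same $y$ with the same sets differ in at most $\mu N/2$ cells.
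\item[(b)] From $y$ one can compute in polynomial time at most $L''$ systems, such that every system explaining $y$ differs from one of them in at most $\mu N/2$ cells.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{The local codes.} Fix a cell and omit its subscript. Let $\mathcal V\subset\F_P^{DW}$ be the direct sum of the column spaces of the adjacent $V_i$, so that $\dim\mathcal V\le\gamma DW$. The \emph{list} of a vector in $\F_P^{DW}$ is the set of $u$ such that some member of $Hu+\mathcal V$ agrees with that vector in at least $(1-\delta-\gamma)DW$ positions. Put $d_0=\lceil1/\gamma\rceil$. We require:
\begin{enumerate}
\item[(1)] For $u\ne0$, every member of $Hu+\mathcal V$ has fewer than $(1-\delta-2\gamma)DW$ zeros.
\item[(2)] No list contains $d_0$ linearly independent messages.
\end{enumerate}
For a uniformly random $H$, union bounds show that these fail with probabilities at most $(2P^{-\gamma})^{DW}$ and $P^{DW}(2P^{-2\gamma})^{d_0DW}$ respectively. Both tend to $0$ as $P$ grows. Since $H$ has a constant number of entries, exhaustive search finds a suitable $H$ in polynomial time. Lists can be computed in the same way.

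Suppose $u$ fits $(i,I_i)$ for all $D$ adjacent bundles, and that these sets have total size at least $(1-\delta-\gamma)DW$. By (1),
\begin{equation}
\text{any $u'\ne u$ fits at most $(1-\gamma)D$ of the pairs $(i,I_i)$.}
\label{eqn:fits}
\end{equation}

We bound the list size by the pruning argument of~\cite{KRSW}. Start with the span of a list. Choose $d_0$ pairs $(i,I)$ independently and uniformly, each time keeping the affine subspace of messages that fit the chosen pair. Fix a member $u$ of the list, together with its sets $I_i$. By (\ref{eqn:fits}), each step has probability at least $\gamma2^{-W}$ of keeping $u$ and, if the dimension is still positive, lowering it. By (2), the process ends at exactly $\{u\}$ with probability at least $(\gamma2^{-W})^{d_0}$. So every list has at most $L_2=\lfloor(2^W/\gamma)^{d_0}\rfloor$ members. This bound does not depend on $D$.

Put $\xi=\sqrt{2^WL_2}$. Choose $\eta\in(0,1)$ with $74\eta^2\le\mu\gamma^2$, and then choose $D$ so that $\lambda\le\eta^2/(2\xi^2)$.

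\emph{Proof of (a).} Given the sets $(I_i)$, call a cell \emph{good} if its adjacent sets have total size at least $(1-\delta-\gamma)DW$. Applying the singular value bound to the vector $(|I_i|/W)_i$ shows that at most $\lambda^2N/\gamma^2\le\eta^2N/\gamma^2$ cells are not good. By (\ref{eqn:fits}), the two systems agree in every good cell.

\emph{Proof of (b).} Compute and number the list of each cell. Form a matrix $X$ whose rows are indexed by the pairs $(i,I)$ and whose columns are indexed by the pairs $(c,j)$, $1\le j\le L_2$. An entry is $1/D$ if $i$ is adjacent to $c$ and the $j$th message in the list of $c$ exists and fits $(i,I)$. All other entries are $0$.

We claim that $X$ has at most $4\xi^4/\eta^4$ singular values that are $\eta$ or larger. The argument uses the local-to-global method of~\cite{BRS}. Let $Y$ have entry $1/D$ whenever $i$ is adjacent to $c$, and $0$ otherwise. Then $0\le X\le Y$ entrywise and $\|Y\|=\xi$. Also $Y$ differs from the constant matrix with entries $1/N$ by a matrix of operator norm at most $\lambda\xi$.

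Suppose there are $k\ge1$ such singular values. Arrange the corresponding orthonormal left and right singular vectors as columns of two matrices, with rows $f_a,g_b\in\mathbb R^k$. Then
\[
\sum_a|f_a|^2=\sum_b|g_b|^2=\sum_{a,b}\langle f_a,g_b\rangle^2=k .
\]
Put $\tilde f_a=f_a\otimes f_a/|f_a|$ and $\tilde g_b=g_b\otimes g_b/|g_b|$, zero vectors being sent to zero. This preserves lengths, and $0\le\langle\tilde f_a,\tilde g_b\rangle\le|\langle f_a,g_b\rangle|$. By the Cauchy--Schwarz inequality,
\begin{align*}
(\eta k)^2&\le\Big(\sum_{a,b}Y_{ab}|\langle f_a,g_b\rangle|\Big)^2
\le\Big(\sum_{a,b}Y_{ab}|f_a||g_b|\Big)\Big(\sum_{a,b}Y_{ab}\langle\tilde f_a,\tilde g_b\rangle\Big)\\
&\le\xi k\Big(\lambda\xi k+\frac1N\sum_{a,b}|\langle f_a,g_b\rangle|\Big)
\le\xi^2k\,(\lambda k+\sqrt k).
\end{align*}
The last step uses the fact that there are $\xi^2N^2$ pairs $(a,b)$. Since $\lambda\le\eta^2/(2\xi^2)$, the claim follows.

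An approximate singular value decomposition therefore gives, in polynomial time, a matrix $X'$ of bounded rank with $\|X-X'\|\le2\eta$. In the row space of $X'$, cover the ball of radius $(\xi+2)\sqrt N$ by a net of mesh $\eta\sqrt N$. The net has a bounded number $L''$ of points. For each point, output the system that takes in each cell the listed message with the largest coordinate, or the zero message if the list is empty.

Let $(u_c)$ explain $y$ with sets $(I_i)$, and let $\chi$ be the indicator vector of the $N$ pairs $(i,I_i)$. Some point of the net lies within $3\eta\sqrt N$ of $X^{tr}\chi$. In a good cell, $u_c$ is listed and its coordinate in $X^{tr}\chi$ is $1$. By (\ref{eqn:fits}), the other coordinates of that cell are at most $1-\gamma$. A wrong choice thus requires some coordinate to be in error by at least $\gamma/2$. This happens in at most $36\eta^2N/\gamma^2$ cells. Including the cells that are not good, at most $37\eta^2N/\gamma^2\le\mu N/2$ cells are wrong.
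\end{IEEEproof}

\section{The Query Matrix}
\label{sec-matrix}
The constants are chosen in the following order. Take $g$ and $L_1$ from Thm.~\ref{thm:bundle}, and put
\[
L_3=\lfloor2L_1/\gamma\rfloor+1,\qquad\beta=\frac{\gamma}{2L_3^2},\qquad J=\lceil2/\gamma^2\rceil .
\]
Choose $J$ distinct odd primes that are large enough for Thm.~\ref{thm:side} with parameters $L_1$ and $\beta$. Then choose one prime $a$ that is large enough for Thm.~\ref{thm:bundle} with each of them, and so large that each matrix $\begin{pmatrix}M&C\end{pmatrix}$ has at most $\gamma W$ columns, where $W=ga^2$. The mask matrices have constant size and are fixed once and for all. Finally take $\mu$ from Thm.~\ref{thm:outer} and $D$ from Thm.~\ref{thm:cells}, and let $n$ be large.

\begin{construction}
\label{con:main}
{\rm
Put $P=n^{(1/2-3\gamma)/D}$, $b=\lfloor(1-\gamma)\log P\rfloor$ and $k=\lceil n/b\rceil$. Let $N$ be the least multiple of $J$ with $NK\ge(1+\gamma)k$. Then $N=\Theta(n/\log n)$ and $NK\le2k$. Divide the $N$ bundles into $J$ equal \emph{sectors}, one for each of the chosen primes. In the sector of $p$, the letters $M,C,E,A$ denote the matrices for $p$, and $t_p$ is the least integer with $p^{t_p}\ge n^\gamma$. Put $V_i=\begin{pmatrix}M&C\end{pmatrix}$ for each bundle $i$ of that sector.

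\emph{Step 1.} Read $x$ in blocks of $b$ bits as a vector $u$ of $k$ nonnegative integers. Take $O,O'$ from Thm.~\ref{thm:outer}. The entries of $Ou$ and $O'u$ are at most $2^b(\log n)^{O(1)}<P$. Pad $Ou$ with zeros and split it into $N$ messages $u_c$ of length $K$. Greedily assign primes $P_c\in[P,2P]$ to the cells, so that cells adjacent to a common bundle have distinct primes. At most $D^2$ primes are needed. Take the $H_c$ from Thm.~\ref{thm:cells}.

\emph{Step 2.} For each bundle $i$ in the sector of $p$, define the rows of $T$ in that bundle by the following congruences between linear forms in $x$:
\begin{equation}
(Tx)_i\equiv0\pmod{p^{t_p}},\qquad
p\,(Tx)_i\equiv(H_cu_c)_i\pmod{P_c}\quad\text{for all $c$ adjacent to $i$.}
\label{eqn:T}
\end{equation}
Use the least nonnegative coefficients given by the Chinese remainder theorem. They are less than $pn^\gamma(2P)^D\le n^{1/2-\gamma}$. Each row and column of $T$ has at most $(\log n)^{O(1)}$ nonzero entries.

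\emph{Step 3.} Apply Thm.~\ref{thm:design} to write $B=ZS-T$. The matrix $S$ has at most $n^{1-\gamma}(\log n)^{O(1)}$ rows. Define the \emph{side information} of $x$ to be
\[
\sigma(x)=S_*x=(Sx,\;O'u,\;w(x)).
\]
The entries of $S_*$ and of $\sigma(x)$ lie in $\{0,\ldots,n\}$, and $S_*$ has $O(n/\log^{10}n)$ rows. For each sector apply Thm.~\ref{thm:side} to $S_*$, with the prime of that sector and with $N'=N/J$. This assigns a row $F_i\in\{0,\ldots,p-1\}^n$ to each bundle $i$.

\emph{Step 4.} The part of column $j$ of $Q$ in bundle $i$ is defined as follows, with $\kappa=F_{ij}$. It is $M_{\kappa,0}$ if column $j$ of $B$ vanishes on the bundle. It is $M_{\kappa,e}+E_\pi$ if that column has its single $1$ at the position $\pi$, and $\pi$ lies in plane $e$.
}
\end{construction}

The matrix $Q$ is binary, because $E_\pi$ is supported on plane $e$ and $M_{\kappa,e}$ vanishes there. Every step takes polynomial time.

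Let $z_i(\kappa,e)$ be the sum of $x_j$ over the columns $j$ that use $M_{\kappa,e}$ in bundle $i$. Put $s_i=((Bx)_i,\theta w(x))$. By (\ref{eqn:answer}),
\begin{equation}
\omega(x)_i=Mz_i+As_i,\qquad F_i\cdot x=\sum_{\kappa,e}\kappa\,z_i(\kappa,e).
\label{eqn:small}
\end{equation}
By (\ref{eqn:design}) and (\ref{eqn:T}),
\begin{equation}
s_i\equiv((ZSx)_i,\theta w(x))\pmod{p^{t_p}}.
\label{eqn:s}
\end{equation}
Thus, for $t\le t_p$, the residue of $\sigma(x)$ modulo $p^t$ determines that of $s_i$. On the other hand, (\ref{eqn:design}) and (\ref{eqn:E}) give
\begin{equation}
\omega(x)_i+p\,(ZSx)_i=p\,(Tx)_i+\big[Mz_i+CC^{tr}(Bx)_i+\theta w(x)\one\big].
\label{eqn:large}
\end{equation}
Modulo each $P_c$, the term in brackets lies in the column space of $V_i$.

\section{Decoding Rule}
\label{sec-decoding}
Given $r$, call $x$ \emph{close} if $\omega(x)$ agrees with $r$ in at least $(1-\delta)m$ positions. Call a sector \emph{reliable} for $x$ if the fraction of agreements in it is at least $\frac12+3\gamma$. Call a bundle reliable for $x$ if this fraction is at least $\frac12+2\gamma$.

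By (\ref{eqn:gamma}), a close $x$ has at least $\gamma J\ge2/\gamma$ reliable sectors. The product of their moduli $p^{t_p}$ is at least $n^2$. Therefore
\begin{equation}
\text{$\sigma(x)$ is determined by its residues modulo $p^{t_p}$ in the reliable sectors.}
\label{eqn:crt}
\end{equation}
In a reliable sector, at least a fraction $\gamma$ of the bundles are reliable.

\emph{Stage 1: the side information in one sector.} Start with the single residue class modulo $p^0$. For $t=0,\ldots,t_p-1$, process each candidate for $\sigma$ modulo $p^t$ as follows. Compute the implied residue of each $s_i$ modulo $p^t$ from (\ref{eqn:s}). For each bundle $i$, find all $z$ modulo $p^{t+1}$ such that, for some $s$ with that residue, $Mz+As$ agrees with $r_i$ modulo $p^{t+1}$ in at least $(\frac12+2\gamma)W$ positions. Exhaustive search suffices, since the dimensions are constant and $p^{t+1}\le n$.

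Two such pairs with different $z$ satisfy $\nu(z-z')\le t\le\nu(s-s')$, so they are $(t+1)$-separated. By Thm.~\ref{thm:bundle}(b) there are at most $L_1$ vectors $z$. Convert them into candidate values of $F_i\cdot x$ by (\ref{eqn:small}), and apply Thm.~\ref{thm:side}(b). This gives at most $L'$ candidates for $\sigma$ modulo $p^{t+1}$. At the end there are at most $(L')^{t_p}=n^{O(1)}$ candidates.

\emph{Stage 2: combining sectors.} Consider every set of at least $2/\gamma$ sectors and every choice of one candidate from each. Use the Chinese remainder theorem to find the vector $\sigma$ with entries in $\{0,\ldots,n\}$ that has these residues, if there is one. Since $J$ is constant, this gives polynomially many vectors.

\emph{Stage 3: the unknown vector.} For each such $\sigma$, read off the proposed values of $Sx$ and $O'u$. Apply Thm.~\ref{thm:cells}(b) to the vector $y$ with $y_i=r_i+p\,(ZSx)_i$. Read each of the resulting systems as an estimate of $Ou$, using least nonnegative residues, and run the decoder of Thm.~\ref{thm:outer}. If the result corresponds to a binary vector that is close, output that vector.

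\begin{theorem}
\label{thm:decode}
The decoder runs in polynomial time and outputs exactly the close vectors. At most $L''$ close vectors have the same side information.
\end{theorem}
\begin{IEEEproof}
The running time has been accounted for above. Let $x$ be close, and consider a sector that is reliable for $x$. If $\sigma(x)\bmod p^t$ is a candidate, then by (\ref{eqn:small}) and (\ref{eqn:s}) the true $z_i$ is found in every reliable bundle. Hence $\sigma(x)\bmod p^{t+1}$ is a candidate, by Thm.~\ref{thm:side}(b). By induction and (\ref{eqn:crt}), Stage 2 produces $\sigma(x)$.

With this side information, (\ref{eqn:T}) and (\ref{eqn:large}) show that the messages of $x$ explain $y$, where $I_i$ is the set of positions in which $r_i$ agrees with $\omega(x)_i$. One of the at most $L''$ systems in Stage 3 is therefore wrong in at most $\mu N/2$ cells. Since the entries of $Ou$ are less than every $P_c$, the corresponding estimate of $Ou$ has at most $\mu NK/2\le\mu k$ errors. By Thm.~\ref{thm:outer} it yields $x$. Each system yields at most one vector, which proves the last claim.
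\end{IEEEproof}

\section{Achievable Query Ratios}
\label{sec-achievable}
\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
We begin with a fact about one sector. Suppose $\sigma(x)\not\equiv\sigma(x')\pmod{p^{t_p}}$. Then
\begin{equation}
\text{$(z_i,s_i)$ and $(z'_i,s'_i)$ are $t_p$-separated in all but a fraction $\beta$ of the bundles.}
\label{eqn:sep}
\end{equation}
Indeed, put $t=\nu(\sigma(x)-\sigma(x'))<t_p$. By (\ref{eqn:s}), $\nu(s_i-s'_i)\ge t$ in every bundle of the sector. By Thm.~\ref{thm:side}(a), $F_i\cdot(x-x')\not\equiv0\pmod{p^{t+1}}$ in all but a fraction $\beta$ of them. In those bundles (\ref{eqn:small}) gives $\nu(z_i-z'_i)\le t$.

\emph{Distance.} Suppose $\omega(x)$ and $\omega(x')$ differ in at most $\delta m$ positions. Take $r=\omega(x')$, so that $x$ is close. In a sector where the side information of $x$ and $x'$ differs modulo $p^{t_p}$, the fraction of agreements is at most $\frac12+\gamma+\beta<\frac12+3\gamma$, by (\ref{eqn:sep}) and Thm.~\ref{thm:bundle}(a). Such a sector is not reliable for $x$. Hence $\sigma(x)=\sigma(x')$ by (\ref{eqn:crt}).

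By (\ref{eqn:large}), the messages of $x$ and $x'$ now explain the same vector with the same sets. By Thm.~\ref{thm:cells}(a), $Ou$ and $Ou'$ differ in at most $\mu k$ positions. Since $O'u=O'u'$, Thm.~\ref{thm:outer} gives $u=u'$, so $x=x'$. This proves (i).

\emph{List size.} Fix $r$ and a sector. Suppose the sector is reliable for $L_3$ vectors whose side information is pairwise incongruent modulo $p^{t_p}$. By (\ref{eqn:sep}), their pairs $(z_i,s_i)$ are pairwise $t_p$-separated in all but a fraction $L_3^2\beta=\gamma/2$ of the bundles. By Thm.~\ref{thm:bundle}(b), a bundle in which this holds is reliable for at most $L_1$ of them. Averaging over the bundles gives
\[
\gamma L_3\le L_1+\gamma L_3/2,
\]
contrary to the choice of $L_3$. So each sector admits fewer than $L_3$ residues among the vectors for which it is reliable. By (\ref{eqn:crt}), the close vectors have at most $L_3^J$ different values of $\sigma$. Thm.~\ref{thm:decode} now gives (ii), with $L=L_3^JL''$.

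\emph{Number of queries.} Since $\gamma DW\ge1$, we have $K\ge(1-\delta-5\gamma)DW$. Therefore the query ratio is
\[
\frac mn=\frac{NW}n\le\frac{(1+o(1))(1+\gamma)}{(1-\gamma)(\frac12-3\gamma)(1-\delta-5\gamma)\log n}.
\]
For small $\gamma$ and large $n$ this is at most $(2+\varepsilon)/((1-\delta)\log n)$.
\end{IEEEproof}

\section{Example Constructions}
\label{sec-examples}
\begin{example}
To illustrate Thm.~\ref{thm:design}, let $W=1$ and let a district consist of the nine points of $\F_3^2$. Suppose a column of $T$ has the entry $2$ at the origin. Choose the lines of slopes $0$ and $1$ through the origin. The corresponding column of $B$ is the indicator of $\{(1,0),(2,0),(1,1),(2,2)\}$. Subtracting it from the sum of the two lines leaves the weight $2$ at the origin.
\end{example}

\begin{example}
Take $\delta=2/5$. For any fixed $\varepsilon>0$ and large $n$, Construction~\ref{con:main} uses at most $(10/3+\varepsilon)n/\log n$ queries. It recovers $x$ when $20\%$ of the answers are wrong, or when $40\%$ are missing, and it returns a list of bounded size when $40\%$ are wrong. For the first of these tasks the random construction of~\cite{EMP} uses about $5.28\,n/\log n$ queries.
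\end{example}

\section{Conclusions}
\label{sec-conclusions}
Explicit binary query matrices with polynomial-time decoders come arbitrarily close to the Singleton bound for the Hamming and overlap oracles. This holds for unique decoding at every fixed error fraction below $1/4$, and for decoding to a list of bounded size at every fixed error fraction below $1/2$. The design identity of~\cite{Vai} is used at two scales. At the large scale it removes the weights from a sparse code. At the small scale it allows the resulting interference to be recovered from the corrupted answers themselves.

The result is asymptotic. The list size, the degrees of the polynomials, and the length at which the construction becomes available are all very large. We have not determined the second-order term in the number of queries, and we do not know whether the same query ratio can be reached with a decoder that runs in nearly linear time.

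\begin{thebibliography}{99}
\bibitem{Vai} V. A. Vaishampayan, ``Query matrices for retrieving binary vectors based on the Hamming distance oracle,'' arXiv:1202.2794, 2012.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, ``On two problems of information theory,'' \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, vol.~8, pp.~229--243, 1963.
\bibitem{Lin} B. Lindstr\"om, ``On a combinatory detection problem I,'' \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, vol.~9, pp.~195--207, 1964.
\bibitem{CM} D. G. Cantor and W. H. Mills, ``Determination of a subset from certain combinatorial properties,'' \emph{Canad. J. Math.}, vol.~18, pp.~42--48, 1966.
\bibitem{Bsh} N. H. Bshouty, ``On the coin weighing problem with the presence of noise,'' in \emph{Proc. APPROX--RANDOM}, 2012.
\bibitem{EMP} G. Erdo\u{g}an, G. Maringer and N. Polyanskii, ``Signature codes for a noisy adder multiple access channel,'' arXiv:2206.10735. Preliminary version in \emph{Proc. IEEE Information Theory Workshop}, 2022.
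\bibitem{Spi} D. A. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~42, pp.~1723--1731, 1996.
\bibitem{AEL} N. Alon, J. Edmonds and M. Luby, ``Linear time erasure codes with nearly optimal recovery,'' in \emph{Proc. FOCS}, 1995.
\bibitem{GI} V. Guruswami and P. Indyk, ``Linear-time encodable/decodable codes with near-optimal rate,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, pp.~3393--3400, 2005.
\bibitem{ST} S. Srivastava and M. Tulsiani, ``List decoding expander-based codes up to capacity in near-linear time,'' preprint, 2025.
\bibitem{JS} F. G. Jeronimo and A. Singh, ``List decoding expander-based codes via fast approximation of expanding CSPs: I,'' preprint, 2025.
\bibitem{Pip} N. Pippenger, ``An information-theoretic method in combinatorial theory,'' \emph{J. Combin. Theory Ser. A}, vol.~23, pp.~99--104, 1977.
\bibitem{GS} V. Guruswami and M. Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~45, pp.~1757--1767, 1999.
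\bibitem{Alon} N. Alon, ``Explicit expanders of every degree and size,'' \emph{Combinatorica}, vol.~41, pp.~447--463, 2021.
\bibitem{CRVW} M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson, ``Randomness conductors and constant-degree lossless expanders,'' in \emph{Proc. STOC}, 2002.
\bibitem{ABPSS} P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan and M. Sudan, ``Local correction of linear functions over the Boolean cube,'' in \emph{Proc. STOC}, 2024.
\bibitem{KRSW} S. Kopparty, N. Ron-Zewi, S. Saraf and M. Wootters, ``Improved decoding of folded Reed--Solomon and multiplicity codes,'' in \emph{Proc. FOCS}, 2018.
\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' in \emph{Proc. FOCS}, 2011.
\end{thebibliography}

\end{document}
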